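\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Orb}{\mathcal{O}}
\newcommand{\Hull}{\mathcal{P}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Et}{\widetilde{E}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\rr}{r_{\mathrm{r}}}
\newcommand{\rn}{r_{\mathrm{n}}}
\newcommand{\NLB}{N_{\mathrm{LB}}}
\newcommand{\Th}{\widehat{\Theta}_I}

\title{\Large\textbf{Spillover Bounds from a Single Identity:\\
Sign Testing, Outer Certification, and Scale Equivariance\\
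for Partial Aggregated Relational Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When only part of a population answers an Aggregated Relational Data survey, the data cannot say which non-respondent in a trait group owns which links. The spillover slope then ranges over a permutation orbit. Tseng (2026) proved that sorting decides the sign of this range and that three nested polynomial-time certifiers enclose it.

We derive both theorems from one identity. It writes a quadratic, minus a number found by sorting, as a weighted sum of partial-sum deficits plus a quadratic remainder. The sign test, the denominator floor, the secant bound, the Frank--Wolfe bounds and the closed-form Shor bound are all substitutions into it. The proof is self-contained and needs no polytope theory and no separate argument for each certifier.
\end{abstract}

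\section{Introduction}
\label{sec:intro}

A survey that asks people to count their contacts in each trait group is far cheaper than a network census. Such Aggregated Relational Data (ARD) record a respondent's ties to unsurveyed people only as group totals. Relabeling the non-respondents within a group therefore leaves the law of the network data unchanged, although it changes who is exposed to treatment.

\citet{tseng2026} studies the set of regression slopes that these relabelings produce and answers two questions about it. Do all the slopes have the same sign? Can they be enclosed without enumerating the relabelings? The answers are his two main theorems: an exact sorting test (his Theorem~3.7) and a three-tier hierarchy of certified intervals (his Theorem~3.8). His proof starts from the geometry of permutohedra and then validates the tiers one at a time. This note shows that a single calculation does all of that work.

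\subsection{Placing the Proof Among Three Literatures}

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{Inference from ARD.}
\citet{mccormick2015} and \citet{breza2020} recover network structure from ARD through latent-space models. The orbit formulation, the certifiers and the two theorems proved below are due to \citet{tseng2026}. His is the only earlier proof that we know. In particular, the observation that the sign of the slope depends only on an affine numerator is his.

\item \textbf{Sorting and regression with an unknown permutation.}
The optimality of sorting is the rearrangement inequality \citep{hardy1952}, and its proof by summation by parts is classical. \citet{pananjady2018} use sorting to solve one-dimensional shuffled regression. In higher dimension, \citet{peng2020} combine coordinate ranges found by sorting with chord bounds of the kind in \citet{falk1969}. Their bound is a close relative of Tseng's first tier.

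\item \textbf{Convex reformulation and linearization.}
Making a quadratic convex by adding multiples of its constraints goes back to \citet{hammer1970} and \citet{shor1987}; see also \citet{billionnet2009}. Minimizing a tangent plane to obtain a lower bound is the device of \citet{frank1956}, developed by \citet{jaggi2013}. \citet{anstreicher2001} use a convex relaxation together with Frank--Wolfe for quadratic assignment. \citet{elloumi2012} observes that, for binary programs, linearization is a special convex reformulation. We take the same view of the secant tier. Passing between a ratio and a parametric difference is standard in fractional programming \citep{dinkelbach1967,schaible1976}.
\end{enumerate}

All the ingredients are thus classical. The contribution here is the shorter route through them.

\subsection{Summary of Contributions}

\begin{enumerate}[leftmargin=1.5em]
\item \textbf{One identity for both theorems (Lemma~\ref{lem:id}).}
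It proves at once that sorting is optimal and that every computed lower bound is valid. It is the only lemma in the paper.

\item \textbf{One formula for every endpoint (Theorem~\ref{thm:cert}).}
The endpoints of all three tiers, on both the convex and the non-convex side, are instances of inequality~\eqref{eq:endpoint}. The two Shor certificates turn out to be the same bound evaluated at two points.

\item \textbf{One scaling argument for all tiers.}
It also settles a point that the source treats as a numerical caveat: rescaling can destroy the binary coding on which the sign rule for the multipliers depends.
\end{enumerate}

\subsection{Reading Guide}

Section~\ref{sec:setup} fixes notation and shows the identity on a three-point orbit. Section~\ref{sec:main} contains the complete proofs, which rely on no cited result. Section~\ref{sec:disc} compares them with the original and records their scope.

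\section{Problem Setup, Scope, and a Three-Point Toy Example}
\label{sec:setup}

\subsection{The Orbit and the Projection Slope}

There are $\rr$ respondents and $\rn$ non-respondents. The non-respondents are split into $K$ nonempty cells of sizes $m_1,\dots,m_K$ and have treatment vector $z\in\R^{\rn}$. Write $x^{(k)}$ for the part of a vector $x$ in cell $k$, and set
\[
\Orb:=\{\text{within-cell permutations of }z\},\qquad
\Hull:=\operatorname{conv}\Orb,\qquad
V:=\{d:\mathbf{1}^\top d^{(k)}=0\text{ for all }k\}.
\]
Thus $\Orb\subseteq\Hull\subseteq z+V$. The residualized outcome is $\tilde y\in\R^{\rr}$, and the residualized exposure under the labeling $x$ is $\Et(x):=\tilde e_0+\Pt x\in\R^{\rr}$. Define
\[
L(x):=\tilde y^\top\Et(x),\qquad
N(x):=\|\Et(x)\|^2,\qquad
\hat\theta:=L/N,\qquad
Q_\beta:=L-\beta N .
\]
The object of interest is the orbit set
\[
\Th:=\{\hat\theta(x):x\in\Orb,\ \Et(x)\ne0\}.
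\]

In the ARD model, $\tilde y$, $\tilde e_0$ and $\Pt$ are obtained by projecting the controls out of the outcomes, the exposure to treated respondents, and the matrix of link probabilities to non-respondents. Multiplying all outcomes by $\kappa_y>0$ and all treatments by $\kappa_z>0$ leaves the projection unchanged, so it acts by
\begin{equation}
\label{eq:scale}
(\Pt,\tilde e_0,\tilde y,z)\longmapsto(\Pt,\ \kappa_z\tilde e_0,\ \kappa_y\tilde y,\ \kappa_z z).
\end{equation}
We allow $(\Pt,\tilde e_0,\tilde y,z)$ to be arbitrary real arrays. The results therefore cover non-binary treatments, pooled villages, and the population version in which conditional means replace outcomes. Running times count arithmetic operations and comparisons.

\subsection{A Three-Point Toy Example}

\begin{example}[Two Endpoints Read Off from Two Identities]
\label{ex:toy}
Take one cell, $z=(1,0,0)$, a scalar exposure $\Et=x_1+2x_2+3x_3$, and $\tilde y=6$. Then $\Th=\{2,3,6\}$. On the plane $x_1+x_2+x_3=1$,
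\begin{align*}
Q_2&=2(1-x_3)+2(1-x_3-x_2)+2(\Et-1)(3-\Et),\\
-Q_6&=6(1-x_1)+6(1-x_1-x_2)+6(\Et-1)^2 .
\end{align*}
Every term on the right is nonnegative on $\Hull$, so $2\le\hat\theta\le6$.
\end{example}

Three kinds of term appear: deficits of partial sums, a square, and a product whose sign is known on the orbit. The general proof needs no others.

\section{One Identity, the Sign Test, and Polynomial-Time Certification}
\label{sec:main}

\subsection{The Sorted-Tangent Identity}

Let $F(x)=x^\top Ax+(\text{affine terms})$ with $A$ symmetric. Call $F$ \emph{convex along $V$} if $d^\top Ad\ge0$ for all $d\in V$. For $v\in z+V$, define the \emph{tangent bound}
\[
\tau(F,v):=F(v)+\min_{s\in\Hull}\nabla F(v)^\top(s-v).
\]

\begin{lemma}[Sorted-Tangent Identity]
\label{lem:id}
Put $c:=\nabla F(v)$. Index each cell $k$ so that $c_{k,1}\le\dots\le c_{k,m_k}$, and let $x^\circ\in\Orb$ satisfy $x^\circ_{k,1}\ge\dots\ge x^\circ_{k,m_k}$. Then the minimum in $\tau(F,v)$ is attained at $x^\circ$. If $F$ is convex along $V$, then $F\ge\tau(F,v)$ on $\Hull$.
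\end{lemma}

\begin{proof}
For $x\in\Hull$, expand $F$ about $v$ and sum by parts in each cell:
\begin{equation}
\label{eq:id}
\begin{aligned}
&F(x)-\bigl[F(v)+c^\top(x^\circ-v)\bigr]\\
&\qquad=\underbrace{\sum_{k}\sum_{t<m_k}(c_{k,t+1}-c_{k,t})\sum_{j\le t}(x^\circ_{k,j}-x_{k,j})}_{=\;c^\top(x-x^\circ)}
\;+\;(x-v)^\top A(x-v).
\end{aligned}
\end{equation}
There is no boundary term, because $x-x^\circ\in V$. The vector $x^\circ$ lists the largest values of each cell first, so every sum over $j\le t$ is nonnegative on $\Orb$, and hence on $\Hull$. Thus $c^\top(x-x^\circ)\ge0$, and the square bracket equals $\tau(F,v)$. If $F$ is convex along $V$, the last term is also nonnegative, since $x-v\in V$.
\end{proof}

\subsection{The Affine Case: Exact Sign Testing}

\begin{theorem}[Sorting Test for the Sign; Tseng's Theorem~3.7]
\label{thm:sign}
The numbers $\underline L:=\min_\Hull L$ and $\overline L:=\max_\Hull L$ are attained at points $x_{\min},x_{\max}\in\Orb$ that are extreme in $\Hull$. All four can be computed in $O(\rr\rn+\sum_k m_k\log m_k)$ time.
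\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item If $\Et(x_{\min})\ne0$, then $\underline L>0$ if and only if $\inf\Th>0$. If $\Et(x_{\max})\ne0$, then $\overline L<0$ if and only if $\sup\Th<0$.
\item If $\underline L\le0<\overline L$ and $0\notin\Et(\Hull)$, then $\inf_\Hull\hat\theta\le0<\sup_\Hull\hat\theta$. Both endpoints lie on the convex side: $Q_\beta$ is convex for $\beta\le0$, where it is minimized, and concave for $\beta\ge0$, where it is maximized.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:id} to $\pm L$. This takes one product $\Pt^\top\tilde y$ and one sort per cell. Every point of $\Orb$ is extreme in $\Hull$, because $\Orb$ lies on a sphere. Now $\hat\theta$ has the sign of $L$ wherever it is defined, and it is defined wherever $L\ne0$. Since $\Orb$ is finite and contains $x_{\min}$ and $x_{\max}$, this gives (i) and the inequalities in (ii). The last assertion holds because $N$ is convex.
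\end{proof}

\subsection{The Quadratic Case: All Three Tiers at Once}

We first restate Tseng's certifiers. Let $\ell_i,u_i$ be the minimum and maximum of $\Et_i$ on $\Orb$. Let $a_j,b_j$ be the minimum and maximum of $z$ on the cell containing $j$. Each tier attaches a quadratic $F$ to a threshold $\beta$:
\begin{align*}
&\text{Tier 1 (LP), }\beta>0: & F&=Q_\beta+\beta\sum_i(\Et_i-\ell_i)(\Et_i-u_i),\\
&\text{Tier 2 (QP), }\beta\le0: & F&=Q_\beta,\\
&\text{Tier 3 (SDP), }\beta>0: & F&=\Lag_\beta,
\end{align*}
where
\[
\Lag_\beta(x):=Q_\beta(x)+\sum_k\lambda_k\bigl(\|x^{(k)}\|^2-\|z^{(k)}\|^2\bigr)+\sum_j\nu_j(x_j-a_j)(x_j-b_j).
\]
In Tier~1 the squares cancel, leaving Tseng's affine secant function $L-\beta\sum_i\bigl((\ell_i+u_i)\Et_i-\ell_iu_i\bigr)$. In Tier~3, let $\bar x$ be the vector of cell means of $z$, let the columns of $U$ be any basis of $V$, and write
\[
\Lag_\beta(\bar x+Uw)=w^\top Hw+2h^\top w+c_0 .
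\]
The multipliers $(\lambda,\nu)$ are \emph{admissible} if $H\succ0$, which a Cholesky factorization verifies, and $\nu_j\ge0$ on every cell where $z$ is not $\{0,1\}$-valued.

\begin{definition}[Certified Intervals]
\label{def:tiers}
The floor $\NLB$ is the largest value of $\tau(N,v)$ over the iterates $v\in\Hull$ examined. A \emph{test} of $\beta$ computes $\tau(F,v)$ at an iterate $v\in\Hull$. In Tier~3 it uses admissible multipliers and may compute $c_0-h^\top H^{-1}h$ instead. The test \emph{passes} if the computed number is positive.

The lower endpoint of a tier is the largest of the starting value $\min\{\underline L,0\}/\NLB$ and the thresholds passed in that tier or an earlier one. Thus each tier is intersected with its predecessor. Upper endpoints are the negatives of the lower endpoints for $-\tilde y$. Call the resulting closed intervals $I_{\mathrm{LP}}$, $I_{\mathrm{QP}}$ and $I_{\mathrm{SDP}}$.
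\end{definition}

Tseng chooses thresholds by bisection and Dinkelbach steps, iterates by pairwise Frank--Wolfe, and multipliers by dual ascent. Validity will not depend on these choices. The \emph{exact relaxation intervals} take the supremum over all choices, for the floor as well. This amounts to solving every convex subproblem exactly, since $\tau(F,v)=F(v)$ when $v$ minimizes $F$ on $\Hull$.

\begin{theorem}[Nested Certified Envelopes; Tseng's Theorem~3.8]
\label{thm:cert}
Let $(\Pt,\tilde e_0,\tilde y,z)$ be arbitrary, with $\NLB>0$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item However early the iterations are stopped,
\[
\Th\subseteq I_{\mathrm{SDP}}\subseteq I_{\mathrm{QP}}\subseteq I_{\mathrm{LP}} .
\]
\item For every real $\beta$, all admissible $(\lambda,\nu)$ and every $\hat x\in\Hull$,
\[
\min_{\Orb}Q_\beta\ \ge\ \max\Bigl\{c_0-h^\top H^{-1}h,\ \ \Lag_\beta(\hat x)+\min_{s\in\Hull}\nabla\Lag_\beta(\hat x)^\top(s-\hat x)\Bigr\}.
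\]
\item The rescaling \eqref{eq:scale} multiplies each exact relaxation interval by $\kappa_y/\kappa_z$.
\item Each tier runs in time polynomial in $(\rr,\rn)$, under any polynomial cap on its iterations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts (i) and (ii).}
Each $F$ above is convex along $V$: it is affine in Tier~1, equals $L+|\beta|N$ in Tier~2, and has $H\succ0$ in Tier~3. Each also satisfies $F\le Q_\beta$ on $\Orb$. Indeed, on $\Orb$ the norm differences vanish, the products $(\Et_i-\ell_i)(\Et_i-u_i)$ and $(x_j-a_j)(x_j-b_j)$ are nonpositive, and the latter vanish on binary cells. For $\Lag_\beta$, neither fact uses the sign of $\beta$. Lemma~\ref{lem:id} therefore gives
\begin{equation}
\label{eq:chain}
\tau(F,v)\le F(x)\le Q_\beta(x)\qquad(x\in\Orb,\ v\in z+V).
\end{equation}
Part~(ii) is \eqref{eq:chain} for $F=\Lag_\beta$ at the two points $v=\hat x$ and $v=\bar x-UH^{-1}h$. At the second point the gradient is orthogonal to $V$, so $\tau(F,v)=F(v)=c_0-h^\top H^{-1}h$.

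The lemma also gives $N\ge\NLB>0$ on $\Hull$. Dividing \eqref{eq:chain} by $N(x)$ yields
\begin{equation}
\label{eq:endpoint}
\hat\theta(x)\ \ge\ \beta+\frac{\min\{\tau(F,v),0\}}{\NLB}\qquad(x\in\Orb).
\end{equation}
The right side is $\beta$ for a passed test, and it is the starting value when $\beta=0$ and $F=L$. So every lower endpoint is a maximum of valid lower bounds, over a list that grows with the tier. Repeating this for $-\tilde y$ proves (i).

\emph{Part (iii).}
We may require $\nu\ge0$ on all cells, which is a rule unaffected by scaling. To see this, on a binary cell $k$ add a large $t$ to each $\nu_j$ and subtract $t$ from $\lambda_k$. The change in $\Lag_\beta$ depends only on $\mathbf{1}^\top x^{(k)}$ and vanishes at $z$. It therefore vanishes on $z+V$, and no test is altered.

Now multiply $x$ and $v$ by $\kappa_z$, and multiply $\beta,\lambda,\nu$ by $\kappa_y/\kappa_z$. Under \eqref{eq:scale}, $L$ gains the factor $\kappa_y\kappa_z$, while $N$, the floor, the products and the norm differences gain the factor $\kappa_z^2$. Hence every $F$ and every tangent bound gains the factor $\kappa_y\kappa_z$, while $H$ and the starting value gain the factor $\kappa_y/\kappa_z$. This is a bijection between the passed tests of the two instances, which proves (iii).

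\emph{Part (iv).}
By Lemma~\ref{lem:id}, the numbers $\ell_i,u_i$ take one cell-wise sort per row of $\Pt$. A tangent bound takes one gradient and one cell-wise sort, or $O(\rr\rn+\sum_km_k\log m_k)$ operations. Forming and factoring $H$ and computing the closed-form bound take $O(\rr\rn^2+\rn^3)$ operations. The updates between tests are also polynomial. A threshold update takes a midpoint or evaluates $\hat\theta$. A pairwise Frank--Wolfe step scans the vertices found so far and minimizes a quadratic in one variable. A dual ascent step gets its direction by evaluating the terms that multiply $\lambda$ and $\nu$ in $\Lag_\beta$.
\end{proof}

\section{Discussion, Practical Guidance, and Open Boundaries}
\label{sec:disc}

\subsection{What the Proof No Longer Needs}

Table~\ref{tab:compare} matches the steps of the original argument (Section~3 and Appendix~A.2 of \citealp{tseng2026}) with their replacements. For the sign test, the step from sorting to signs is Tseng's, and the saving lies in the prerequisites. For the hierarchy, six separately justified bounds become the single chain \eqref{eq:chain}--\eqref{eq:endpoint}.

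\begin{table}[ht]
\centering
\caption{Steps of the original proof and their replacements.}
\label{tab:compare}
\small
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{8.2cm}>{\raggedright\arraybackslash}p{7.2cm}@{}}
\toprule
Original proof & This proof\\
\midrule
Birkhoff--von Neumann theorem, Rado's theorem and the rearrangement inequality, all cited & The sum in \eqref{eq:id}; no description of $\Hull$ is used\\
\addlinespace
Three tangent arguments, for the floor, Tier~2 and the Tier~3 refinement & The last term of \eqref{eq:id}\\
\addlinespace
Chord argument for Tier~1 & The same sign check as for Tier~3\\
\addlinespace
Ratio bound for Tier~1, and a level-set lemma for the other endpoints & Inequality \eqref{eq:endpoint}\\
\addlinespace
Helmert basis, block formula for $H$, and completion of the square with the Cholesky factor & The choice of a stationary $v$ in \eqref{eq:chain}\\
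\bottomrule
\end{tabular}
\end{table}

\subsection{Practical Guidance}

Inequality \eqref{eq:endpoint} uses only two facts about $F$: it is convex along $V$, and it lies below $Q_\beta$ on $\Orb$. This has three consequences for implementations. First, a failed test still certifies an endpoint, namely $\beta+\tau(F,v)/\NLB$. Second, the tangent bound needs only $H\succeq0$, and its base point need not lie in $\Hull$ so long as it has the correct cell sums. Third, the secant products may be added to $\Lag_\beta$ with arbitrary nonnegative weights, provided the sum is convex along $V$. This gives one family of certificates containing all three tiers.

\subsection{Open Boundaries}

\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{Running time and accuracy.} Tseng's running-time claim has no accuracy parameter, and his theorem allows early stopping. We accordingly read it as a claim about runs with capped iterations, and Theorem~\ref{thm:cert}(iv) makes the cap explicit. Neither proof bounds the number of iterations needed to approach an exact relaxation, or the gap between a relaxation and $\Th$.
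\item \emph{Sampling error.} Both theorems are deterministic statements about given arrays. The source's results on identification, plug-in coverage and survey design are separate, and are neither used nor reproved here.
\end{enumerate}

\subsection*{Statement on AI use}
This note was written by Claude, an AI assistant. No computer calculation enters the proofs or the example.

\begin{thebibliography}{99}

\bibitem[Anstreicher and Brixius(2001)]{anstreicher2001}
K.~M. Anstreicher and N.~W. Brixius.
Solving quadratic assignment problems using convex quadratic programming relaxations.
\emph{Optimization Methods and Software}, 16:49--68, 2001.

\bibitem[Billionnet et~al.(2009)]{billionnet2009}
A.~Billionnet, S.~Elloumi, and M.-C. Plateau.
Improving the performance of standard solvers for quadratic 0-1 programs by a tight convex reformulation: The QCR method.
\emph{Discrete Applied Mathematics}, 157:1185--1197, 2009.

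\bibitem[Breza et~al.(2020)]{breza2020}
E.~Breza, A.~G. Chandrasekhar, T.~H. McCormick, and M.~Pan.
Using aggregated relational data to feasibly identify network structure without network data.
\emph{American Economic Review}, 110:2454--2484, 2020.

\bibitem[Dinkelbach(1967)]{dinkelbach1967}
W.~Dinkelbach.
On nonlinear fractional programming.
\emph{Management Science}, 13:492--498, 1967.

\bibitem[Elloumi(2012)]{elloumi2012}
S.~Elloumi.
A unified view of linear and quadratic convex reformulations for binary quadratic programming.
ISMP, Berlin, 2012. HAL: hal-01126075.

\bibitem[Falk and Soland(1969)]{falk1969}
J.~E. Falk and R.~M. Soland.
An algorithm for separable nonconvex programming problems.
\emph{Management Science}, 15:550--569, 1969.

\bibitem[Frank and Wolfe(1956)]{frank1956}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

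\bibitem[Hammer and Rubin(1970)]{hammer1970}
P.~L. Hammer and A.~A. Rubin.
Some remarks on quadratic programming with 0-1 variables.
\emph{Revue fran\c{c}aise d'informatique et de recherche op\'erationnelle}, 4(V3):67--79, 1970.

\bibitem[Hardy et~al.(1952)]{hardy1952}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}. Cambridge University Press, second edition, 1952.

\bibitem[Jaggi(2013)]{jaggi2013}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
In \emph{Proceedings of the 30th International Conference on Machine Learning}, pages 427--435, 2013.

\bibitem[McCormick and Zheng(2015)]{mccormick2015}
T.~H. McCormick and T.~Zheng.
Latent surface models for networks using aggregated relational data.
\emph{Journal of the American Statistical Association}, 110:1684--1695, 2015.

\bibitem[Pananjady et~al.(2018)]{pananjady2018}
A.~Pananjady, M.~J. Wainwright, and T.~A. Courtade.
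Linear regression with shuffled data: Statistical and computational limits of permutation recovery.
\emph{IEEE Transactions on Information Theory}, 64:3286--3300, 2018.

\bibitem[Peng and Tsakiris(2020)]{peng2020}
L.~Peng and M.~C. Tsakiris.
Linear regression without correspondences via concave minimization.
\emph{IEEE Signal Processing Letters}, 27, 2020. arXiv:2003.07706.

\bibitem[Schaible(1976)]{schaible1976}
S.~Schaible.
Fractional programming. II, On Dinkelbach's algorithm.
\emph{Management Science}, 22:868--873, 1976.

\bibitem[Shor(1987)]{shor1987}
N.~Z. Shor.
Quadratic optimization problems.
\emph{Soviet Journal of Computer and Systems Sciences}, 25:1--11, 1987.

\bibitem[Tseng(2026)]{tseng2026}
Y.-h. Tseng.
Spillover inference from partial aggregated relational data: Identification boundaries, polynomial-time certification, survey design, and reporting asymmetry.
arXiv:2611.35560, 2026.

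\end{thebibliography}

\end{document}
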